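# APPROXIMATION OF INTRINSIC MEANS OF CONCENTRATED DATA BY FINITELY MANY STATISTICS ON SPHERES AND PROJECTIVE SPACES

Claude

*Autonomous unpublished manuscript*

Lower and upper bounds are given for the worst-case error in recovering an intrinsic mean from $k$ continuous statistics. The data lie in a small ball of radius $\sigma$ in a sphere, a real projective space or a planar shape space, of dimension $d\ge2$. No smooth embedding has an extrinsic mean with error $o(\sigma^3)$, and the standard embeddings attain the best constant. If the ball is given and the projection may be replaced by an arbitrary map, the optimal error lies between $\sigma^{Ck^{1/D}}$ and $\sigma^{ck^{1/D}}$, where $D=d$ for even $d$ and $D=d-1$ for odd $d$. On spheres and real projective spaces the exact power of $\sigma$, as $\sigma\to0$, is found for every $k$. The lower bounds also hold for nonlinear continuous summaries of a sufficiently large sample that is to be pooled with further data.

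*AMS subject classifications.* Primary 62H11; secondary 62R30, 41A46.

*Key words and phrases.* Intrinsic mean, extrinsic mean, Veronese–Whitney embedding, planar shape, addition formula, lower bound.

**1. Introduction.** An extrinsic mean is obtained by averaging the coordinates of an embedding $j:M\to\mathbb R^k$ and projecting the average onto $j(M)$. It can therefore be computed, updated and pooled from $k$ running sums. Bhattacharya and Patrangenaru (2003) proposed it as a tractable substitute for the intrinsic mean. Their Theorem 3.3(b) shows that the two means coincide under a symmetry hypothesis. Without symmetry, they observed that the two are very close for concentrated data, and found agreement to about three decimals for a sample of planar shapes.

This article asks how far that agreement can be improved by a better embedding, a better map in place of the projection, or a different summary altogether. We consider their three examples, $S^d$, $\mathbb RP^d$ and $\mathbb CP^m$ (where $d=2m$), always with $d\ge2$. The data lie in a ball of small radius $\sigma$, and all errors are worst-case errors.

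Theorem 2.1 shows that changing the embedding gains nothing to leading order. Among distributions supported within $\sigma$ of their intrinsic mean, every smooth embedding leaves a gap of at least $(1+o(1))\sigma^3/24$ on the sphere, and $(1+o(1))\sigma^3/6$ on the projective spaces. The inclusion of the sphere and the Veronese–Whitney embeddings attain these values.

In Section 3 the ball is fixed and the projection is abandoned. We write $e_k(\sigma)$ for the least error achievable by any function of the averages of any $k$ continuous functions. Theorem 4.3 determines its order on $S^d$ and $\mathbb RP^d$. Put

$$
k_L=\begin{cases}\binom{L+d}{d}-1,& d\text{ even},\\[3pt] \binom{L+d}{d}-\binom{L-1}{d}-1,& d\text{ odd},\end{cases}\tag{1.1}
$$

where $\binom ad=0$ for $a<d$. Then $e_k(\sigma)$ has exact order $\sigma^{2L+1}$ as $\sigma\to0$ whenever $k_L\le k<k_{L+1}$. The proof rests on an addition formula for the squared geodesic distance.

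Section 5 treats all three families, uniformly in $k$ and in small $\sigma$. By Theorem 5.2, on a fixed small ball the number of averages needed for accuracy $\varepsilon$ has exact order

$$
(\log 1/\varepsilon)^D,\qquad D=2\lfloor d/2\rfloor .
$$

Thus rotations in space ($\mathbb RP^3$) have the same exponent as directions ($S^2$), whereas planar shape spaces require their full dimension. The lower bound is proved by reducing the Taylor coefficients of the squared distance modulo a prime. The lower bounds of both theorems remain valid for an arbitrary continuous summary of a sufficiently large sample, if the summary must allow pooling with a second sample. For $\mathbb CP^m$ with $m\ge2$ we obtain the exponent $D$, but not the exact power of $\sigma$ for each $k$.

We close the introduction with an account of related work. Huckemann (2012) compared intrinsic, extrinsic and Procrustean means at high concentration for the standard embeddings, and Pennec (2019) developed high concentration expansions of intrinsic means. The upper bound in Theorem 2.1 is a calculation of that kind. Counting the expectations needed to express a functional is a case of elicitation complexity [Frongillo and Kash (2021)], and such averages are called sketches in machine learning [Gribonval et al. (2020)].

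Closest to Sections 4 and 5 are three papers on kernels. Balov (2008) studied whether the squared distance has finite rank, contrasting Euclidean space with the sphere; that question gives no rate. Ma and Stepanov (2024) studied its spectrum on an entire symmetric space, rather than on a small ball. Barthelmé and Usevich (2021) related the eigenvalues of a smooth kernel matrix of fixed size, at coalescing points, to matrices of Taylor coefficients. We use the same scaling, but must determine the ranks of those matrices and control them as their size grows. We know of no earlier quantitative lower bound for $e_k(\sigma)$.

Several tools are borrowed. The use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [DeVore, Howard and Micchelli (1989)]; see Wagstaff et al. (2022) for its use with sums of features. The saving in odd dimensions has the same source as the short multipole expansions of polyharmonic splines [Beatson, Powell and Tan (2007)]. Bounding a nonzero determinant from below by controlling denominators is a standard device in transcendence theory [Siegel (1929)].

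**2. Extrinsic means of concentrated distributions.** Throughout, $M$ is the unit sphere $S^d$, or $\mathbb RP^d$, or $\mathbb CP^m$ with $d=2m$, and $d\ge2$. The last is the space of planar shapes of $m+2$ landmarks. On the projective spaces the geodesic distance is given by $\cos d_g([z],[w])=|z^*w|$ for unit vectors $z,w$. All unit speed geodesics have period $2\pi/\kappa$, where $\kappa=1$ for the sphere and $\kappa=2$ otherwise. The *standard embedding* is the inclusion for the sphere, and $[z]\mapsto zz^*$ otherwise.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $M$, which may change from line to line. We assume $0<\sigma\le\sigma_0$, where $\sigma_0=\sigma_0(M)$ is sufficiently small. Fix $o\in M$, let $B_\sigma$ be the closed ball of radius $\sigma$ about $o$, and put

$$
f(x,y)=\tfrac12d_g^2(x,y),\qquad F_Q(x)=\int f(x,y)\,Q(dy).
$$

For nearby points the gradient of $f(\cdot,y)$ at $x$ is $-\exp_x^{-1}y$. The eigenvalues of its Hessian are among $1$, $\theta\cot\theta$ and $2\theta\cot2\theta$, where $\theta=d_g(x,y)$. Hence

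$$
\tfrac12 g\le \operatorname{Hess}F_Q\le g\quad\text{on }B_\sigma \tag{2.1}
$$

for every probability measure $Q$ on the convex ball $B_\sigma$. Such a $Q$ has a unique intrinsic mean $\mu_I(Q)$. It lies in $B_\sigma$ and is the only critical point of $F_Q$ there [Karcher (1977); see Remark 2.1 of Bhattacharya and Patrangenaru (2003)].

DEFINITION 2.1. For a smooth embedding $j$ of $M$ in a Euclidean space, let $\delta_j(\sigma)$ be the supremum of $d_g(\mu_E^j(Q),\mu_I(Q))$ over all probability measures $Q$ on $M$ supported within distance $\sigma$ of their intrinsic mean. Here $j(\mu_E^j(Q))$ is the point of $j(M)$ nearest to $\int j\,dQ$.

For $\sigma$ small, depending on $j$, this average lies in a tubular neighborhood of $j(M)$, so the nearest point is unique.

THEOREM 2.1. (a) *For every smooth embedding $j$, in any dimension and not necessarily isometric,*

$$
\liminf_{\sigma\to0}\sigma^{-3}\delta_j(\sigma)\ge\kappa^2/24 .
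$$

(b) *For the standard embedding, $\sigma^{-3}\delta_j(\sigma)\to\kappa^2/24$.*

PROOF. (a) Let $\gamma$ be a unit speed geodesic and put $\Gamma=j\circ\gamma$. Let $Q$ have mass $1/3$ at $\gamma(\sigma)$ and $2/3$ at $\gamma(-\sigma/2)$. The first three moments of the arc length parameter are $0$, $\sigma^2/2$ and $\sigma^3/4$. In particular $\mu_I(Q)=\gamma(0)$. The nearest point map is smooth near $j(M)$, and its differential at $\Gamma(0)$ is the orthogonal projection $\Pi$ onto the tangent space. Therefore

$$
j(\mu_E^j(Q))=\Gamma(0)+\frac{\sigma^2}{4}\Pi\Gamma''(0)+\frac{\sigma^3}{24}\Pi\Gamma'''(0)+O(\sigma^4).\tag{2.2}
$$

If $\Pi\Gamma''(0)\ne0$ for some $\gamma$, the lower limit is infinite.

Otherwise $g$ and the metric $g'$ induced by $j$ have the same parametrized geodesics, hence the same Levi-Civita connection. Thus $g'$ is parallel for $g$. Choose $\gamma'(0)$ to be an eigenvector of $g'$ relative to $g$. Then $g'(\gamma',\cdot)=\lambda g(\gamma',\cdot)$ along all of $\gamma$, with $\lambda=|\Gamma'|^2$ constant.

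Since $\Gamma'$ has period $2\pi/\kappa$ and mean zero, Wirtinger's inequality gives $\int|\Gamma''|^2\ge\kappa^2\int|\Gamma'|^2$ over a period. Shift the parameter so that $|\Gamma''(0)|^2\ge\kappa^2\lambda$. The vector $\zeta=(dj)^{-1}\Pi\Gamma'''(0)$ then satisfies

$$
g(\zeta,\gamma'(0))=\lambda^{-1}\langle\Gamma'''(0),\Gamma'(0)\rangle=-\lambda^{-1}|\Gamma''(0)|^2\le-\kappa^2 .
$$

So $|\zeta|_g\ge\kappa^2$, and (a) follows from (2.2).

(b) Here $|j(x)-j(y)|^2$ is a positive multiple of $\phi(d_g(x,y))$, with $\phi(\theta)=(1-\cos\kappa\theta)/\kappa^2$. Thus the extrinsic mean minimizes $F_0=\int\phi(d_g(\cdot,y))\,Q(dy)$. Let $\mu=\mu_I(Q)$ and $V=\exp_\mu^{-1}X$, where $X$ has law $Q$. Since $EV=0$,

$$
\operatorname{grad}F_0(\mu)=-E\Big[\frac{\sin\kappa|V|}{\kappa|V|}V\Big]=\frac{\kappa^2}{6}E\Big[\big(|V|^2-\tfrac34\sigma^2\big)V\Big]+O(\sigma^5).
$$

As $|r^3-\frac34\sigma^2r|\le\sigma^3/4$ on $[0,\sigma]$, this gradient has norm at most $\kappa^2\sigma^3/24+O(\sigma^5)$. Because $\phi$ increases with distance, the minimizer of $F_0$ is within $2\sigma$ of $\mu$. On that ball $\operatorname{Hess}F_0\ge(1-C\sigma^2)g$. Hence $\delta_j(\sigma)\le\kappa^2\sigma^3/24+O(\sigma^5)$, and (a) completes the proof. □

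**3. Means computed from finitely many statistics.** We now allow any map in place of the projection, and then any continuous summary in place of an average.

DEFINITION 3.1. Let

$$
e_k(\sigma)=\inf_{j,\Psi}\ \sup_Q\ d_g\Big(\Psi\Big(\int j\,dQ\Big),\,\mu_I(Q)\Big).
$$

Here $j:B_\sigma\to\mathbb R^k$ is continuous, $\Psi:\mathbb R^k\to M$ is arbitrary, and $Q$ ranges over the probability measures on $B_\sigma$.

DEFINITION 3.2. For samples $\mathbf x,\mathbf y\in B_\sigma^n$, let $\mu_I(\mathbf x,\mathbf y)$ be the intrinsic sample mean of all $2n$ points. Let

$$
e_{k,n}(\sigma)=\inf_{T,\Psi}\ \sup_{\mathbf x,\mathbf y}\ d_g\big(\Psi(T(\mathbf x),\mathbf y),\,\mu_I(\mathbf x,\mathbf y)\big),
$$

where $T:B_\sigma^n\to\mathbb R^k$ is continuous and $\Psi:\mathbb R^k\times B_\sigma^n\to M$ is arbitrary.

For example, $T$ may record the intrinsic mean of $\mathbf x$ together with finitely many moments in normal coordinates about that mean. In both definitions the maps may depend on $o$ and $\sigma$. Both quantities are nonincreasing in $k$. Taking $T(\mathbf x)=n^{-1}\sum j(x_i)$ shows that

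$$
e_{k,n}(\sigma)\le e_k(\sigma).\tag{3.1}
$$

It is therefore enough to bound $e_k$ from above and $e_{k,n}$ from below.

PROPOSITION 3.1. *Suppose that on $B_\sigma\times B_\sigma$*

$$
f(x,y)=a(x)+b(y)+\sum_{i=1}^k\varphi_i(x)j_i(y)+E(x,y),
$$

*where all functions are continuous and every $E(\cdot,y)$ is $\eta$-Lipschitz. Then $e_k(\sigma)\le4\eta$.*

PROOF. Let $\Psi(z)$ minimize $a+\sum z_i\varphi_i$ on $B_\sigma$. Put $x=\Psi(\int j\,dQ)$ and $\mu=\mu_I(Q)$. By (2.1) and the choice of $x$,

$$
\tfrac14d_g^2(x,\mu)\le F_Q(x)-F_Q(\mu)\le\int\{E(x,y)-E(\mu,y)\}\,Q(dy)\le\eta\, d_g(x,\mu).\qquad\square
$$

From now on we use the chart in which $u\in\mathbb R^d$ represents the unit vector $(1,u)/(1+|u|^2)^{1/2}$, or its projective class. In the complex case $\mathbb R^d$ is identified with $\mathbb C^m$. By homogeneity we may take $o$ to be $u=0$. Then $d_g(o,u)=\arctan|u|\le|u|$. Define the centered kernel

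$$
K(u,v)=f(u,v)-f(u,0)-f(0,v).
$$

PROPOSITION 3.2. *Let $v_1,\dots,v_N\in\mathbb R^d$ have norm at most $\sigma/6$, let $0<t\le1$, and let $W\subset\mathbb R^N$ be a subspace of dimension $k+1$. For unit vectors $w\in W$ put*

$$
G_w(u)=\sum_{b=1}^N\big\{K(u,(1+tw_b)v_b)-K(u,(1-tw_b)v_b)\big\}.
$$

*If $\max_{|u|\le\sigma/3}|G_w(u)|\ge\eta$ for every such $w$, then $e_{k,n}(\sigma)\ge\eta/(3N\sigma)$ for all $n\ge N$.*

PROOF. Suppose that $(T,\Psi)$ has error at most $\varepsilon$. Let $\mathbf x(w)\in B_{\sigma/3}^n$ contain $\lfloor n/N\rfloor$ copies of each point $(1+tw_b)v_b$, with all remaining entries equal to $o$. The map $w\mapsto T(\mathbf x(w))$ sends a $k$-sphere continuously to $\mathbb R^k$. By the Borsuk–Ulam theorem there is a unit $w\in W$ for which the samples $\mathbf x^\pm=\mathbf x(\pm w)$ have the same summary. Put

$$
G=\frac1n\sum_{i=1}^n\{f(\cdot,x_i^+)-f(\cdot,x_i^-)\}.
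$$

Given $x\in B_{\sigma/3}$, let $\mathbf y$ consist of $n$ copies of $\exp_x(-n^{-1}\sum_i\exp_x^{-1}x_i^-)$. This point is within $2\sigma/3$ of $x$, so it belongs to $B_\sigma$. Let $F_\pm$ be the functions $F_Q$ for the empirical distributions of $(\mathbf x^\pm,\mathbf y)$. Then $\operatorname{grad}F_-(x)=0$, so $\mu_I(\mathbf x^-,\mathbf y)=x$.

Since $\Psi$ returns the same point for both pooled samples, $\mu_I(\mathbf x^+,\mathbf y)$ is within $2\varepsilon$ of $x$. By (2.1), $|\operatorname{grad}F_+(x)|\le2\varepsilon$. As $G=2(F_+-F_-)$ and $x$ was arbitrary, $|\operatorname{grad}G|\le4\varepsilon$ throughout $B_{\sigma/3}$. Hence, for $|u|\le\sigma/3$,

$$
\frac{|G_w(u)|}{2N}\le\frac{\lfloor n/N\rfloor}{n}|G_w(u)|=|G(u)-G(0)|\le\frac{4\varepsilon\sigma}{3}.
$$

Thus $\varepsilon\ge3\eta/(8N\sigma)\ge\eta/(3N\sigma)$. □

**4. Directional and axial spaces.** Let $q(v)=|v|^2$, and let $\mathcal P_l$ be the space of homogeneous polynomials of degree $l$ in $d$ variables, with $\mathcal P_l=0$ for $l<0$. Put

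$$
r_l=\begin{cases}\dim\mathcal P_l,&d\text{ even},\\ \dim\mathcal P_l-\dim\mathcal P_{l-d-1},&d\text{ odd}.\end{cases}
$$

Then $k_L=r_1+\dots+r_L$, and $cL^D\le k_L\le CL^D$ for $L\ge1$. The parity of $d$ enters through the next lemma. Its part (b) is for use in Section 5.

LEMMA 4.1. *Define $R_{l,s}:\mathcal P_l\to\mathcal P_l$ by $R_{l,s}z=q^{\,l-s}\,z(\partial)q^s$.*

(a) *$R_{l,1/2}$ has rank $r_l$.*

(b) *If $p>2l+d$ is prime and $s=(p+1)/2$, then the integer matrix of $R_{l,s}$ in the monomial basis has rank $r_l$ modulo $p$.*

PROOF. Let $\mathcal H_i\subset\mathcal P_i$ be the harmonic polynomials, so that $\mathcal P_l=\bigoplus_{2\nu\le l}q^\nu\mathcal H_{l-2\nu}$. We use $\Delta q^s=2s(2s+d-2)q^{s-1}$ and the formula of Hobson (1931),

$$
h(\partial)q^s=2^i\,s(s-1)\cdots(s-i+1)\,h\,q^{s-i},\qquad h\in\mathcal H_i .
$$

Together they show that $R_{l,s}$ acts on $q^\nu\mathcal H_{l-2\nu}$ as the scalar

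$$
\prod_{i=0}^{l-\nu-1}(2s-2i)\ \prod_{i=0}^{\nu-1}(2s+d-2-2i).\tag{4.1}
$$

For $2s=1$ this vanishes exactly when $d$ is odd and $\nu\ge(d+1)/2$. The corresponding summands make up $q^{(d+1)/2}\mathcal P_{l-d-1}$, which proves (a).

For (b), work over the ring of rationals with denominator prime to $p$. For $h\in\mathcal H_{l-2\nu}$ and $\nu\ge1$,

$$
\Delta(q^\nu h)=2\nu(2l-2\nu+d-2)\,q^{\nu-1}h,
$$

and the numerical factor is a unit. If the harmonic decomposition holds over this ring in degree $l-2$, then $z\mapsto\Delta(qz)$ is invertible on $\mathcal P_{l-2}$, and so $\mathcal P_l=\mathcal H_l\oplus q\mathcal P_{l-2}$. By induction the decomposition holds in degree $l$, and it may be reduced modulo $p$.

Now $2s\equiv1\pmod p$. When $2s$ is replaced by $1$, every factor in (4.1) is an integer of absolute value less than $p$. Hence the scalars that vanish modulo $p$ are exactly those that vanish in (a). □

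Let $P_l$ be the Legendre polynomials, with $P_{-1}=0$, and let $\rho=u\cdot v/(|u||v|)$. For $l\ge1$ define

$$
Z_l(u,v)=|u|^l|v|^l\{P_l(\rho)-P_{l-2}(\rho)\},\qquad
h_l(z)=\sum_{\nu\ge0}\frac{(-z)^\nu}{2}\int_{-1}^1x^{\,l-1+2\nu}P_{l-1}(x)\,dx .
$$

The function $Z_l$ is a symmetric polynomial kernel, homogeneous of degree $l$ in each argument. The coefficients of $h_l$ have absolute value at most $1$, and $h_l(0)>0$.

PROPOSITION 4.2. *Let $M=S^d$ or $\mathbb RP^d$. For $|u|,|v|<1$,*

$$
K(u,v)=\sum_{l\ge1}(-1)^l\,h_l(|u|^2)\,h_l(|v|^2)\,Z_l(u,v).\tag{4.2}
$$

*Moreover $Z_l(u,v)$ is a sum of $r_l$ terms $\pm z(u)z(v)$, with linearly independent $z\in\mathcal P_l$.*

PROOF. Put $a=|u|$, $b=|v|$ and $\theta=d_g(u,v)$. Both sides of (4.2) depend only on $a,b,\rho$, so we may verify it with $u,v\in\mathbb R^3$. Let $d\omega$ be the uniform probability measure on $S^2$. We use

$$
\frac1{AB}=\int_0^1\frac{d\lambda}{\{(1-\lambda)A+\lambda B\}^2}\quad(\operatorname{Re}A,\operatorname{Re}B>0),\qquad
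\int\frac{d\omega}{(1+\mathrm i\,w\cdot\omega)^2}=\frac1{1+|w|^2}.
$$

These give

$$
I:=\int\frac{d\omega}{(1+\mathrm i\,u\cdot\omega)(1+\mathrm i\,v\cdot\omega)}
=\int_0^1\frac{d\lambda}{1+|(1-\lambda)u+\lambda v|^2}
=\frac{\theta}{\sin\theta\,\sqrt{(1+a^2)(1+b^2)}}.
$$

For the last equality, put $U=(1,u)$ and $V=(1,v)$. The vector $(1-\lambda)U+\lambda V$ turns through the angle $\theta$, at the rate $|U||V|\sin\theta/|(1-\lambda)U+\lambda V|^2$.

Since $\cos\theta=(1+ab\rho)/\sqrt{(1+a^2)(1+b^2)}$, it follows that $\partial f/\partial\rho=-abI$. The geometric series gives the Legendre expansion

$$
\frac1{1+\mathrm iax}=\sum_{l\ge0}(2l+1)(-\mathrm ia)^l\,h_{l+1}(a^2)P_l(x).
$$

For unit vectors $\xi,\xi'$, the integral of $P_l(\xi\cdot\omega)P_{l'}(\xi'\cdot\omega)$ is $\delta_{ll'}P_l(\xi\cdot\xi')/(2l+1)$. We obtain a case of Gegenbauer's addition theorem,

$$
I=\sum_{l\ge0}(2l+1)(-ab)^l\,h_{l+1}(a^2)h_{l+1}(b^2)P_l(\rho).
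$$

Integrate $abI$ from $\rho$ to $1$. For $l\ge1$ we have $(2l+1)\int_\rho^1P_l=P_{l-1}(\rho)-P_{l+1}(\rho)$, which produces the terms of (4.2) with index at least $2$. Since $ah_1(a^2)=\arctan a$, the term $l=0$ contributes $(1-\rho)\arctan a\arctan b$. At $\rho=1$ we have $f=\frac12(\arctan a-\arctan b)^2$. These last two expressions add up to $f(u,0)+f(0,v)$ plus the first term of (4.2). This proves (4.2).

Integrating the generating function of the $P_l$ with respect to $\rho$ in the same way gives, for $|u|<|v|$,

$$
|v-u|=|v|-\sum_{l\ge1}\frac{Z_l(u,v)}{(2l-1)|v|^{2l-1}}.
$$

By Taylor's formula in $\mathbb R^d$, $Z_l(u,v)$ is thus a nonzero constant times $|v|^{2l-1}(u\cdot\partial_v)^l|v|$. The $l$th powers of linear forms span $\mathcal P_l$, so the functions $Z_l(u,\cdot)$ span the range of $R_{l,1/2}$. By Lemma 4.1(a), the symmetric coefficient matrix of $Z_l$ has rank $r_l$. Diagonalizing it proves the last assertion. □

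THEOREM 4.3. *Let $M=S^d$ or $\mathbb RP^d$, $d\ge2$. Let $L\ge0$ and $k_L\le k<k_{L+1}$. There are $c_L,\sigma_L'>0$, depending only on $M$ and $L$, such that*

$$
c_L\,\sigma^{2L+1}\le e_{k,n}(\sigma)\le e_k(\sigma)\le(C\sigma)^{2L+1}
$$

*for $\sigma\le\sigma_L'$ and $n\ge k_{L+1}$. The upper bound holds for all $\sigma\le\sigma_0$.*

PROOF. On $[0,1/4]$ the functions $h_l$ and $h_l'$ are bounded uniformly in $l$. Also $|P_l|\le1$ and $|P_l'|\le l^2$ on $[-1,1]$. Hence on $B_\sigma\times B_\sigma$ the $l$th term of (4.2) has gradient at most $Cl^2(2\sigma)^{2l-1}$. The terms with $l>L$ therefore have a sum that is $(C\sigma)^{2L+1}$-Lipschitz in $u$. The terms with $l\le L$ form a sum of $k_L$ products. Proposition 3.1 gives the upper bound.

In the rest of this proof constants may depend on $L$. Put $N=k_{L+1}$. List the polynomials of Proposition 4.2 of degree at most $L+1$ as $z_1,\dots,z_N$, with degrees $l_1,\dots,l_N$, and put $\psi_i^\sigma(\xi)=h_{l_i}(\sigma^2|\xi|^2)z_i(\xi)$. Uniformly for $|\xi|,|\xi'|\le1$,

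$$
K(\sigma\xi,\sigma\xi')=\sum_{i=1}^N\pm\,\sigma^{2l_i}\psi_i^\sigma(\xi)\psi_i^\sigma(\xi')+O(\sigma^{2L+4}).\tag{4.3}
$$

The polynomials $\psi_i^0$ are linearly independent. Choose $\xi_1,\dots,\xi_N$ of norm at most $1/6$ such that the matrix $E^\sigma=(\psi_i^\sigma(\xi_b))_{i,b}$ is invertible at $\sigma=0$. For unit $w\in\mathbb R^N$ define

$$
\chi_i^\sigma(w)=\sum_b\{\psi_i^\sigma((1+tw_b)\xi_b)-\psi_i^\sigma((1-tw_b)\xi_b)\}.
$$

By homogeneity, $\chi_i^0(w)=2t\,l_i(E^0w)_i+O(t^3)$. Fix $t>0$ so small that the vector $\chi^0(w)$ is nonzero on the whole unit sphere. For small $\sigma$, $|\chi^\sigma(w)|$ is then bounded below and $(E^\sigma)^{-1}$ is bounded.

Take $v_b=\sigma\xi_b$ in Proposition 3.2. By (4.3),

$$
\big(G_w(v_b)\big)_{b=1}^N=(E^\sigma)^{\mathsf T}\operatorname{diag}(\pm\sigma^{2l_i})\,\chi^\sigma(w)+O(\sigma^{2L+4}).
$$

Since $l_i\le L+1$, this vector has norm at least a constant times $\sigma^{2L+2}$ for every unit $w$. As $k<N$, we may take any $(k+1)$-dimensional subspace $W$, and the lower bound follows. □

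EXAMPLE 4.1. Since $k_1=d$ and $k_2=d(d+3)/2$, the order $\sigma^3$ of the extrinsic mean cannot be improved on these spaces with fewer than $d(d+3)/2$ statistics. The least $k$ achieving each order is as follows.

| Space | $\sigma^3$ | $\sigma^5$ | $\sigma^7$ | $\sigma^9$ | $\sigma^{2L+1}$, $L\ge1$ |
|---|---|---|---|---|---|
| $S^2$, $\mathbb RP^2$ | 2 | 5 | 9 | 14 | $L(L+3)/2$ |
| $S^3$, $\mathbb RP^3$ | 3 | 9 | 19 | 33 | $2L^2+1$ |
| $S^4$, $\mathbb RP^4$ | 4 | 14 | 34 | 69 | $\binom{L+4}4-1$ |

The first row also applies to shapes of planar triangles, since $\mathbb CP^1$ is a round two-sphere.

**5. Planar shape spaces, and bounds uniform in $k$.** Formula (4.2) does not apply to $\mathbb CP^m$ for $m\ge2$. Also, the lower bound in Theorem 4.3 gives no information as $k\to\infty$ with $\sigma$ fixed. The argument of this section overcomes both difficulties, and covers all three families.

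Let $\langle u,v\rangle$ be the real or Hermitian inner product, as appropriate. Near the origin,

$$
S(u,v):=\sin^2d_g(u,v)=\frac{|u-v|^2+|u|^2|v|^2-|\langle u,v\rangle|^2}{(1+|u|^2)(1+|v|^2)}.
$$

In the $2d$ real coordinates, $S$ is a power series with integer coefficients, equal to $q(v-u)$ plus terms of degree at least four. The classical series for the squared arcsine gives

$$
f=\tfrac12\arcsin^2\sqrt S=\sum_{\nu\ge1}b_\nu S^\nu,\qquad b_\nu=\frac{4^{\nu-1}}{\nu^2\binom{2\nu}{\nu}}.\tag{5.1}
$$

Write $f(u,v)=\sum a_{\alpha\beta}u^\alpha v^\beta$. By analyticity, $|a_{\alpha\beta}|\le C^{|\alpha|+|\beta|}$. The kernel $K$ consists of the terms with $\alpha\ne0$ and $\beta\ne0$.

PROPOSITION 5.1. *Let $L\ge1$, let $p>2L+d$ be prime, and let $A$ be the matrix $(a_{\alpha\beta})$ with rows $1\le|\alpha|\le L$ and columns $1\le|\beta|\le p$.*

(a) *$A$ has rank at least $k_L$.*

(b) *If $1\le k\le k_L/2$, the $(k+1)$st largest singular value of $A$ is at least $C^{-p}$.*

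PROOF. (a) The entries have total degree $|\alpha|+|\beta|<2p$, so only the terms $\nu<p$ of (5.1) contribute. Put $s=(p+1)/2$. The prime $p$ does not divide $\binom{2\nu}\nu$ for $\nu<s$, and divides it exactly once for $s\le\nu<p$. Thus $pA$ can be reduced modulo $p$. In the reduced matrix, entries of total degree less than $p+1$ vanish. Those of total degree $p+1$ are a fixed nonzero multiple of the coefficients of $q(v-u)^s$.

For $1\le l\le L$, consider the block with $|\alpha|=l$ and $|\beta|=p+1-l$. Up to that fixed multiple, its row $\alpha$ lists the coefficients of

$$
\frac{(-1)^l}{\alpha!}\,\partial^\alpha q^s=\frac{(-1)^l}{\alpha!}\,q^{s-l}R_{l,s}(v^\alpha).
$$

Here $\alpha!$ is prime to $p$ and $s\ge l$. Multiplication by $q^{s-l}$ is injective on polynomials modulo $p$. By Lemma 4.1(b) the block has rank $r_l$ modulo $p$.

These blocks form the diagonal of a block triangular submatrix of the reduced matrix. Its rank is therefore at least $r_1+\dots+r_L=k_L$. A minor that is nonzero modulo $p$ is nonzero, which proves (a).

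(b) Let $\Lambda=\operatorname{lcm}(1,\dots,2p)$. Chebyshev's estimate gives $\Lambda\le C^p$. Squaring

$$
\arcsin x=\sum_{i\ge0}\binom{2i}{i}\frac{x^{2i+1}}{4^i(2i+1)}
$$

shows that $4^p\Lambda^2b_\nu$ is an integer for $\nu<p$. So $4^p\Lambda^2A$ is an integer matrix, of rank $r\ge2k$ by (a).

Let $s_1\ge\dots\ge s_r>0$ be its nonzero singular values. Its entries and dimensions are at most $C^p$, so $1\le s_1\le C^p$. By the Cauchy–Binet formula, $(s_1\cdots s_r)^2$ is the sum of the squares of its $r\times r$ minors, which is a positive integer. Hence

$$
1\le s_1^k\,s_{k+1}^{\,r-k}\le(s_1s_{k+1})^{r-k}.
$$

Thus $s_{k+1}\ge1/s_1$. Dividing by $4^p\Lambda^2$ proves (b). □

THEOREM 5.2. *Let $M$ be $S^d$, $\mathbb RP^d$ or $\mathbb CP^{d/2}$, with $d\ge2$, and let $D=2\lfloor d/2\rfloor$. There are $c,C>0$ and $\sigma_0\in(0,1)$, depending only on $M$, such that*

$$
\sigma^{Ck^{1/D}}\le e_{k,n}(\sigma)\le e_k(\sigma)\le\sigma^{ck^{1/D}}
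$$

*for all $\sigma\le\sigma_0$, $k\ge1$ and $n\ge Ck^{d/D}$.*

PROOF. We begin with the upper bound. For every $L\ge0$, an error of at most $(C\sigma)^{2L+1}$ can be achieved with at most $CL^D$ averages. In the real cases this is Theorem 4.3.

On $\mathbb CP^m$, truncate (5.1) after $\nu=L$. Since $2\nu b_\nu\le1$ and distances in $B_\sigma$ are at most $2\sigma$, the remainder is Lipschitz in each argument with constant $\sum_{\nu>L}(2\sigma)^{2\nu-1}$. The truncated sum is a polynomial of degree $L$ in $|z^*w|^2$, where $z,w$ are unit representatives. It is therefore a linear function of $(ww^*)^{\otimes L}$, a Hermitian operator of trace one on the $L$th symmetric power of $\mathbb C^{m+1}$. So Proposition 3.1 applies with $\binom{m+L}{m}^2-1\le CL^{2m}$ functions.

Given $k$, take the largest $L$ for which this construction uses at most $k$ averages. Then $L+1\ge ck^{1/D}$, and $(C\sigma)^{2L+1}\le\sigma^{(L+1)/2}$ if $\sigma_0$ is small. This proves the upper bound.

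For the lower bound, let $L$ be the least integer with $k_L\ge2k$. By Bertrand's postulate there is a prime $p$ with $2L+d<p\le4L+2d$. Then $p\le Ck^{1/D}$. By Proposition 5.1 there is a $(k+1)$-dimensional space $Y$ of vectors $y=(y_\beta)_{1\le|\beta|\le p}$ on which

$$
|Ay|\ge C^{-p}|y|.\tag{5.2}
$$

We next pass from Taylor coefficients to values on a grid. Put $J=3p$, and let $\xi_1,\dots,\xi_N$ be the points of $\{-1+2i/J:0\le i\le J\}^d$. Thus $N=(3p+1)^d\le Ck^{d/D}$. For $|\beta|\le J$, Lagrange interpolation provides $\lambda_\beta\in\mathbb R^N$ with the following property. If $z$ is a polynomial of degree at most $J$, then $\sum_b\lambda_{\beta,b}z(\xi_b)$ is its coefficient of $\xi^\beta$.

In one variable, the absolute values of all coefficients of all the Lagrange polynomials add up to at most

$$
\sum_{i=0}^J\frac{2^J(J/2)^J}{i!\,(J-i)!}=\frac{(2J)^J}{J!}\le(2e)^J .
$$

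Taking tensor products gives

$$
\sum_b|\lambda_{\beta,b}|\le C^p.\tag{5.3}
$$

Put $\tau=\sigma/(6\sqrt d)$ and $v_b=\tau\xi_b$, so that $|v_b|\le\sigma/6$. To $y\in Y$ associate

$$
w=\sum_{1\le|\beta|\le p}\frac{y_\beta}{|\beta|\,\tau^{|\beta|}}\,\lambda_\beta .
$$

Then $|\beta|\sum_bw_bv_b^\beta$ equals $y_\beta$ for $1\le|\beta|\le p$, and vanishes for $p<|\beta|\le J$. In particular these vectors $w$ form a subspace $W$ of dimension $k+1$. Fix a unit $w\in W$. By (5.3), the corresponding $y$ satisfies

$$
|y|\ge C^{-p}\tau^p.\tag{5.4}
$$

Define

$$
H(u)=\sum_bw_b\,(v\cdot\partial_vK)(u,v_b),
$$

and define $H_0$ in the same way from the Taylor polynomial of $K$ of total degree $J$. For $1\le|\alpha|\le L$, the coefficient of $\xi^\alpha$ in the polynomial $H_0(\tau\xi)$ is $\tau^{|\alpha|}(Ay)_\alpha$. By (5.3), (5.2) and (5.4),

$$
\max_b|H_0(v_b)|\ge C^{-p}\tau^L|Ay|\ge C_1^{-p}\tau^{2p}.
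$$

On the other hand, $|a_{\alpha\beta}|\le C^{|\alpha|+|\beta|}$ and $\sum_b|w_b|\le\sqrt N\le C^p$. Hence

$$
\max_b|H(v_b)-H_0(v_b)|\le C_2^{\,p}\tau^{3p}.
$$

The constants $C_1,C_2$ depend only on $M$. If $\sigma_0$ is small enough, independently of $p$, it follows that $\max_b|H(v_b)|\ge\tau^{3p}$.

Finally take $t=\tau^{2p}$ in Proposition 3.2. Taylor's formula and $\sum_b|w_b|^3\le1$ give

$$
|G_w(u)-2tH(u)|\le Ct^3\le t\,\tau^{3p}\qquad(|u|\le\sigma/3).
$$

Therefore $\max_b|G_w(v_b)|\ge\tau^{5p}$ for every unit $w\in W$. For $n\ge N$, Proposition 3.2 yields

$$
e_{k,n}(\sigma)\ge\frac{\tau^{5p}}{3N\sigma}\ge\sigma^{Cp}.
$$

Since $p\le Ck^{1/D}$, this and (3.1) complete the proof. □

Solving these inequalities for $k$ gives the following.

COROLLARY 5.3. *Let $M$ be as in Theorem 5.2, and fix $\sigma\le\sigma_0$.*

(a) *As $\varepsilon\to0$, the least $k$ with $e_k(\sigma)\le\varepsilon$ has exact order $(\log1/\varepsilon)^D$.*

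(b) *For fixed $a>0$, as $n\to\infty$, the least $k$ with $e_{k,n}(\sigma)\le n^{-a}$ has exact order $(\log n)^D$.*

In (b), the restriction $n\ge Ck^{d/D}$ holds for large $n$ whenever $k=O((\log n)^D)$. Taking $a>1/2$ makes the approximation error negligible on the scale $n^{-1/2}$ of sampling fluctuations.

REMARK 5.1. The location of the ball need not be known in Corollary 5.3(a). Fix $\sigma\le\sigma_0/4$ and a finite $\sigma$-net of $M$. For each point of the net, take the functions constructed above on the ball of radius $4\sigma$, and extend them smoothly to $M$. Append the coordinates of the standard embedding. The result is a smooth embedding of $M$ in dimension $O((\log1/\varepsilon)^D)$.

If $Q$ is supported in any ball of radius $\sigma$, its standard extrinsic mean is within $2\sigma$ of the center. It therefore identifies one of the larger balls containing the support, and the coordinates belonging to that ball recover $\mu_I(Q)$ to within $\varepsilon$.

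REMARK 5.2. The lower bounds concern a single continuous summary and the least favorable data. They do not restrict procedures that revisit the observations, or whose guarantees rely on the data arriving in random order.

## REFERENCES

BALOV, N. H. (2008). On the stochastic rank of metric functions. arXiv:0810.5549.

BARTHELMÉ, S. and USEVICH, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* **42** 17–57.

BEATSON, R. K., POWELL, M. J. D. and TAN, A. M. (2007). Fast evaluation of polyharmonic splines in three dimensions. *IMA J. Numer. Anal.* **27** 427–450.

BHATTACHARYA, R. and PATRANGENARU, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds. I. *Ann. Statist.* **31** 1–29.

DEVORE, R. A., HOWARD, R. and MICCHELLI, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* **63** 469–478.

FRONGILLO, R. and KASH, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* **108** 857–879.

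GRIBONVAL, R., CHATALIC, A., KERIVEN, N., SCHELLEKENS, V., JACQUES, L. and SCHNITER, P. (2020). Sketching datasets for large-scale learning (long version). arXiv:2008.01839.

HOBSON, E. W. (1931). *The Theory of Spherical and Ellipsoidal Harmonics.* Cambridge Univ. Press.

HUCKEMANN, S. F. (2012). On the meaning of mean shape: Manifold stability, locus and the two sample test. *Ann. Inst. Statist. Math.* **64** 1227–1259.

KARCHER, H. (1977). Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* **30** 509–541.

MA, T. and STEPANOV, E. (2024). On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces. arXiv:2401.11571.

PENNEC, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: A non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.

SIEGEL, C. L. (1929). Über einige Anwendungen diophantischer Approximationen. *Abh. Preuss. Akad. Wiss. Phys.-Math. Kl.* No. 1.

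WAGSTAFF, E., FUCHS, F. B., ENGELCKE, M., OSBORNE, M. A. and POSNER, I. (2022). Universal approximation of functions on sets. *J. Mach. Learn. Res.* **23** Paper 151.
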